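# Dynamic Pricing with Active Learning: A Short Proof of the Monotonicity of Optimal Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer with a fixed stock and a fixed selling season must often set prices before knowing how popular the product is. Aviv and Pazgal (2005) studied this problem with Poisson arrivals, a Gamma prior on the arrival rate, and exponentially distributed reservation prices. Their main theorem states that the optimal price falls between sales and jumps upward after each sale. We give a shorter, self-contained proof. One integrating-factor identity replaces their Taylor expansions and their argument by minimal counterexample. Two differentiations then establish optimality, with no smoothness assumed of the value function. The proof covers every inventory level and every Gamma prior. It also extends to smooth, everywhere positive demand curves whose reciprocal has positive first and second derivatives and whose revenue vanishes at high prices.

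*Keywords:* Dynamic Pricing, Bayesian Learning, Revenue Management, Monotone Policies, Optimal Control.

# 1 Introduction

A store that stocks a seasonal item learns how well it sells only by offering it. Each price therefore does two jobs: it rations a stock that cannot be replaced, and it determines how quickly the store finds out about demand. A high price protects the stock, while a low price produces information. It is not evident that the balance between the two should give price paths of any regular shape.

Aviv and Pazgal (2005, Theorem 4) showed that it does when the arrival rate has a Gamma prior and reservation prices are exponential. The optimal price (i) rises immediately after a sale that leaves stock on hand, and (ii) increases with the expected number of visits remaining, so that it declines while nothing sells.

Their argument has two stages. The first obtains a differential equation for the price. It passes through a Hamilton-Jacobi equation, for which differentiability is assumed, and a scaling lemma, whose proof is outlined. The second stage, which they credit to Robert Israel, orders the solutions for all inventory levels simultaneously. These solutions start from a common value, so the $i$-th is expanded to order $i$ at the origin, and a separate induction is invoked to show that the leading coefficients are positive. A contradiction at the first crossing of the least offending index then extends the ordering to all times. This gives (i), and (ii) follows.

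We prove the two properties together, letting each supply the other:

$$
\text{(ii) with } q-1 \text{ units}\;\Longrightarrow\;\text{(i) with } q \text{ units}\;\Longrightarrow\;\text{(ii) with } q \text{ units}.
$$

The first implication is the solution formula for a scalar linear equation, and the second is read off the price equation. Neither the expansions nor the crossing argument is needed. We also bypass the first stage, by writing down a revenue function in terms of the prices and checking that no policy earns more. The scaling and the differentiability of the optimal revenue come out as conclusions. The only outside result we use beyond calculus and Bayes' rule is the existence and uniqueness theorem for ordinary differential equations.

Section 2 sets out the model, and §3 states the results. In §4 we treat other demand curves, and §5 concludes. The proofs are in the Appendix.

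## 1.1 Relevant Literature

The closest work is Aviv and Pazgal (2005), which contains the only earlier proof of the theorem that we know. The model and the theorem are theirs. So are the two relations from which our construction starts: after a change of variable, equations (3) and (4) below are their price equation (8) and their first-order condition (4). We use these relations as definitions and prove everything we need about them.

For a known arrival rate, Gallego and van Ryzin (1994) established the monotonicity of optimal prices in inventory and in time. An induction on inventory that links the two properties goes back to their analysis, and ours follows that pattern. Araman and Caldentey (2009) and Farias and Van Roy (2010) study learning about the arrival rate with discounting over an infinite horizon, where there is no end-of-season deadline.

Our tools are standard. Verification arguments for point processes are developed by Brémaud (1981), and the analysis of a controlled process one jump at a time by Davis (1993). The contribution here is the short route to the theorem, together with the extension in §4.

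# 2 The Model

A seller has $q$ units and $t$ units of time in which to sell them. There is no replenishment, and leftover stock is worthless. Customers arrive in a Poisson stream of unknown constant rate $\Lambda$. A customer who sees the price $x\ge 0$ buys one unit with probability $e^{-x}$, independently of the others. The seller observes sales only. The prior on $\Lambda$ is $\mathrm{Gamma}(m,\theta)$, with density proportional to $\lambda^{m-1}e^{-\theta\lambda}$, where $m,\theta>0$.

A *policy* specifies, for each history of sales, the price path to be followed until the next sale. We require only that the price be a Borel function of the history and the time.

## 2.1 The learning process

Let $x_s$, $0\le s\le t$, be the path followed until the first sale, and put

$$
\theta_s=\theta+\int_0^s e^{-x_v}\,dv .
$$

Given $\Lambda=\lambda$, no sale occurs by time $s$ with probability $e^{-\lambda(\theta_s-\theta)}$. Averaging over the prior, the probability of no sale by time $s$ and the density of the first sale time are

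$$
S_s=\Big(\frac{\theta}{\theta_s}\Big)^{m},\qquad -\frac{dS_s}{ds}=\frac{mS_s}{\theta_s}\,e^{-x_s}. \tag{1}
$$

By Bayes' rule, the belief at time $s$ is $\mathrm{Gamma}(m,\theta_s)$ if nothing has sold. If the first sale occurs at $s$, the likelihood gains a factor $\lambda$, and the belief is $\mathrm{Gamma}(m+1,\theta_s)$.

## 2.2 A dynamic pricing model

Let $J^\pi_{q,m}(t,\theta)$ be the expected revenue of a policy $\pi$, with $J^\pi_{0,m}=0$. Let $\pi_s$ be the continuation of $\pi$ after a first sale at time $s$. Conditioning on that time gives

$$
J^\pi_{q,m}(t,\theta)=\int_0^t \frac{mS_s}{\theta_s}\,e^{-x_s}\Big[x_s+J^{\pi_s}_{q-1,m+1}(t-s,\theta_s)\Big]\,ds . \tag{2}
$$

The seller wishes to attain $J^*_{q,m}(t,\theta)=\sup_\pi J^\pi_{q,m}(t,\theta)$.

The expected number of remaining visits is $R=mt/\theta$. It is easier to work with $r=t/\theta=R/m$, because a sale does not change it: a sale takes $(q,m,r)$ to $(q-1,m+1,r)$.

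# 3 Optimal Policies

We construct the prices one inventory level at a time, together with their purchase probabilities $u_{q,m}$. Set $u_{0,m}\equiv0$. For $q\ge1$ and $m>0$, define $p_{q,m}$ and $u_{q,m}=e^{-p_{q,m}}$ by

$$
p_{q,m}'(r)=(m+1)\,\frac{u_{q,m}(r)-u_{q-1,m+1}(r)}{1+r\,u_{q,m}(r)},\qquad p_{q,m}(0)=1. \tag{3}
$$

**Proposition 1** *For every $q\ge1$ and $m>0$, equation (3) has a unique $C^1$ solution on $[0,\infty)$. For all $r>0$,*

$$
u_{q,m}(r)>u_{q-1,m+1}(r)\qquad\text{and}\qquad p_{q,m}'(r)>0 .
$$

The reason is that (3) pulls $u_{q,m}$ toward $u_{q-1,m+1}$ at a rate proportional to the gap between them. A quantity that follows a falling target in this way, and does not start below it, stays above it and therefore falls as well.

Next, set $V_{0,m}\equiv0$ and

$$
V_{q,m}(r)=V_{q-1,m+1}(r)+p_{q,m}(r)-1-r\,u_{q,m}(r). \tag{4}
$$

Let $\pi^*$ be the policy that posts $p_{q,m}(t/\theta)$ whenever the current stock, remaining time and belief are $q$, $t$ and $(m,\theta)$.

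**Proposition 2** *For every $q\ge 1$ and $m,\theta>0$, and every $t\ge0$, the policy $\pi^*$ is optimal and $J^*_{q,m}(t,\theta)=V_{q,m}(t/\theta)$. Moreover, $V_{q,m}'=m\,u_{q,m}$. With probability one, any optimal policy posts the same price as $\pi^*$ at almost every time at which stock remains.*

The optimal price and revenue thus depend on $(q,R,m)$ only, and are given by

$$
p^*_q(R,m)=p_{q,m}(R/m),\qquad J^*_q(R,m)=V_{q,m}(R/m).
$$

We can now state the theorem of Aviv and Pazgal.

**Theorem 3** *Let $m>0$.*

*(i) For all $q\ge2$ and $R>0$, $\;p^*_q(R,m)<p^*_{q-1}\big(\frac{m+1}{m}R,\,m+1\big)$.*

*(ii) For all $q\ge1$, $\;p^*_q(R,m)$ is strictly increasing in $R\ge0$.*

Part (i) compares the prices just before and just after a sale. Part (ii) shows that the price declines between sales, since the remaining time shrinks while $\theta_s$ grows.

Two comments relate this to the original statement. First, part (ii) is stated there for $m\ge1$, and here for all $m>0$. Second, part (i) is printed there for $R\ge0$, although the accompanying proof concerns $R>0$. The endpoint has to be excluded from the strict inequality, because both prices equal $1$ at $R=0$.

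Their Theorem 5, on the diminishing value of a longer season, also follows.

**Corollary 4** *For all $q\ge1$ and $m>0$, the revenue $J^*_q(R,m)$ is strictly increasing and strictly concave in $R\ge0$.*

# 4 Additional Demand Curves

The exponential form shortens the formulas, but the argument does not depend on it. Suppose that a customer buys at price $x$ with probability $\alpha(x)\in(0,1]$, and keep the rest of the model as it is.

**Proposition 5** *Assume that $y=1/\alpha$ is $C^3$ on $[0,\infty)$, that $y'>0$ and $y''>0$, and that $x\alpha(x)\to0$ as $x\to\infty$. Then there is an optimal policy, unique in the sense of Proposition 2, whose price is a function $p^*_q(R,m)$. This function satisfies both parts of Theorem 3.*

The condition $y''>0$ says that the virtual valuation $x-y(x)/y'(x)$ has a positive derivative, a strict form of the regularity condition of Myerson (1981). Examples include logit demand, $\alpha(x)=1/(1+e^{x-b})$, and $\alpha(x)=(1+x)^{-k}$ with $k>1$. Nothing in this section is needed for Theorem 3.

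# 5 Summary

In the Gamma-Poisson model with exponential demand, the markdown between sales and the markup after a sale are tied together across inventory levels. A declining price with one unit fewer forces an upward jump at the current level, and that jump forces the current price to decline. Following this chain, and checking optimality by conditioning on the first sale, proves the theorem of Aviv and Pazgal directly from the model. The same steps apply to the demand curves of §4. We have not considered priors outside the Gamma family, for which the reduction to the single variable $r$ is not available in general.

## Appendix: Proofs of Theorems and Propositions

The inductions are on $q$, for all $m>0$ at once. We abbreviate

$$
p=p_{q,m},\quad u=u_{q,m},\quad w=u_{q-1,m+1},\quad V=V_{q,m},\quad W=V_{q-1,m+1}.
$$

We use the Picard-Lindelöf theorem in the following form. A scalar initial value problem with a $C^1$ right-hand side has a unique solution, which depends continuously on the data and can be continued as long as it stays in a compact subset of the domain.

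**Proof of Proposition 1.** Let $[0,b)$ be the maximal interval on which (3) has a solution. Put $z=u-w$ and $a=(m+1)/(r+e^{p})$. Equation (3) says that $u'=-az$, that is, $z'+az=-w'$. Hence, with $A(r)=\int_0^r a$,

$$
e^{A(r)}z(r)=z(0)+\int_0^r e^{A(v)}\big(-w'(v)\big)\,dv . \tag{5}
$$

If $q=1$, the right side equals $1/e$. If $q\ge2$, then $z(0)=0$ and the induction hypothesis gives $-w'>0$ on $(0,\infty)$. In both cases $z>0$ on $(0,b)$, and so $p'>0$ there by (3). Since $z\le u\le1$, we have $0\le p'\le m+1$, and therefore $b=\infty$. ■

**Proof of Proposition 2.** The policy $\pi^*$ is well defined: until the next sale, $\theta_s$ solves $d\theta_s/ds=u\big((t-s)/\theta_s\big)$, whose right side is $C^1$ and lies in $(0,1)$.

For $q=0$ we have $J^*=V=0$ and $V'=mu=0$, which starts the induction. Let $q\ge1$. By (4), $V(0)=0$. Differentiating (4), and using $W'=(m+1)w$ and then (3),

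$$
V'=(m+1)w+(1+ru)p'-u=mu .
$$

Now take any policy $\pi$, with initial price path $x_s$, and put $r_s=(t-s)/\theta_s$. The functions $\theta_s$, $S_s$ and $r_s$ are Lipschitz in $s$, and $dr_s/ds=-(1+r_se^{-x_s})/\theta_s$ almost everywhere. Evaluate $p,u,V,W$ at $r_s$. By (1), for almost every $s$,

$$
\begin{aligned}
\frac{mS_s}{\theta_s}e^{-x_s}(x_s+W)+\frac{d}{ds}\big(S_sV\big)
&=\frac{mS_s}{\theta_s}\Big[e^{-x_s}\big(x_s+W-V-r_su\big)-u\Big]\\
&=\frac{mS_s}{\theta_s}\,e^{-x_s}\Big[1+(x_s-p)-e^{\,x_s-p}\Big]\;\le\;0 .
\end{aligned}\tag{6}
$$

The second equality is (4). The inequality is $1+d\le e^d$, which is strict unless $x_s=p(r_s)$.

The induction hypothesis bounds the continuation revenue in (2) by $W(r_s)$. Integrating (6) over $[0,t]$, with $S_0=1$ and $V(r_t)=V(0)=0$, we obtain

$$
J^\pi_{q,m}(t,\theta)\;\le\;\int_0^t\frac{mS_s}{\theta_s}e^{-x_s}\big(x_s+W(r_s)\big)\,ds\;\le\;V(t/\theta).
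$$

Equality holds throughout exactly when, for almost every $s$, the continuation $\pi_s$ is optimal and $x_s=p(r_s)$. By the induction hypothesis, $\pi^*$ meets both conditions. Conversely, the second condition forces $\theta_s$ to solve the same differential equation as under $\pi^*$. An optimal policy therefore agrees with $\pi^*$ almost everywhere before the first sale, and by induction it does so afterwards. ■

**Proof of Theorem 3.** By Proposition 2, the two prices in (i) are $p_{q,m}(r)$ and $p_{q-1,m+1}(r)$ at the same point $r=R/m$. Parts (i) and (ii) are then the two inequalities of Proposition 1. ■

**Proof of Corollary 4.** Proposition 2 gives $\partial J^*_q(R,m)/\partial R=e^{-p^*_q(R,m)}$. This is positive, and it is strictly decreasing by Theorem 3(ii). ■

**Proof of Proposition 5.** Put $g=1/y'$, so that $g>0$ and $g'<0$. Since $y$ is convex and $y(x)/x\to\infty$, we have $g(x)\to0$ as $x\to\infty$. The function $x\alpha(x)$ attains its maximum at some $p^\circ>0$, where $p^\circ=y(p^\circ)g(p^\circ)$.

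Keep $u_{0,m}=V_{0,m}=0$, now let $u=g(p)$, and replace (3) and (4) by

$$
g'(p)\,p'=-\frac{(m+1)(u-w)}{r+y(p)},\qquad p(0)=p^\circ,\qquad V=W+p-\big(r+y(p)\big)u .
$$

With $z=u-w$ and $a=(m+1)/(r+y(p))$, we again have $u'=-az$, so (5) holds. Here $z(0)=g(p^\circ)>0$ if $q=1$, and $z(0)=0$ otherwise. As before, $z>0$ and $p'>0$ for $r>0$. Since $y\ge1$, we have $u'\ge-(m+1)u$, and hence $g(p(r))\ge g(p^\circ)e^{-(m+1)r}$. Thus $p$ is bounded on bounded intervals, and the solution is global.

The choice of $p^\circ$ gives $V(0)=0$. Since $y'(p)u=1$,

$$
V'=(m+1)w-u-\big(r+y(p)\big)u'=mu .
$$

In §2, and in the formula for $dr_s/ds$, replace $e^{-x}$ by $\alpha(x)$. Under $\pi^*$ we now have $d\theta_s/ds=\alpha(p(r_s))$. The left side of (6) becomes

$$
\frac{mS_s}{\theta_s}\Big[\alpha(x_s)\big(x_s+W-V-r_su\big)-u\Big]
=-\frac{mS_s}{\theta_s}\,\alpha(x_s)\,u\,\Big[y(x_s)-y(p)-y'(p)(x_s-p)\Big].
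$$

By strict convexity of $y$, this is at most zero, with equality only when $x_s=p(r_s)$. The rest of the proof of Proposition 2 applies unchanged, so $p^*_q(R,m)=p_{q,m}(R/m)$ is optimal and unique in the stated sense. Finally, $z>0$ gives (i) because $g$ is strictly decreasing, and $p'>0$ gives (ii). ■
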